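# ON INDICES WITH MEMORY FOR SCHEDULING UNDER ARBITRARY ARRIVALS

Claude

*Autonomous unpublished manuscript*

A single machine serves independent Markovian jobs, preemptively and in discrete time. All jobs have the same holding cost, and their arrival times are arbitrary but do not depend on how the jobs evolve. We construct a deterministic index, computed for each job from its own law and history, that keeps the expected number of jobs present within an absolute constant factor of its minimum at every epoch. The index is a prevailing charge that can move in both directions and responds slowly to bad news. These features are forced. If ties are broken by order of arrival, no deterministic index has a bounded ratio if it looks only at a job's future, as the Gittins index does, or if it can only decrease. Every such index policy with a bounded ratio must sometimes prefer a job that it knows to be arbitrarily longer than another.

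*Key words and phrases.* Multiarmed bandit problem, Gittins index, prevailing charge, stochastic scheduling, flow time.

**1. The scheduling problem with arbitrary arrivals.** The theorem of Gittins and Jones (1974) says that competing projects can be ranked by numbers computed for each project separately. Weber (1992) explained this by means of two charges. The *fair charge* depends only on the future of a project. The *prevailing charge* is the least fair charge seen so far, and so remembers its past. When all projects are present at the start, the two charges prescribe the same policy, and the memory is only a device for the proof.

The index theorem survives when projects arrive by branching or in a Poisson stream [Whittle (1981), Weiss (1988), Weber (1992), Section 8]. We ask whether any index remains good, even to within a constant factor, when nothing is assumed about the pattern of arrivals. One does, and its memory turns out to be indispensable.

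Jobs $1,2,\ldots$ are released at integer epochs $0\le r_1\le r_2\le\cdots$, finitely many at each epoch. A job with a smaller label is called *older*. At each epoch at most one of the jobs present is played. Its state then changes in a known Markov fashion, while all other states stay fixed. A job leaves on reaching a finishing state, which takes a positive and almost surely finite number of plays, called its *size*. The jobs evolve independently, on standard Borel state spaces, from given initial states. Their laws may differ, and no moments are assumed. The most familiar case is that in which a job's size has a known distribution and its state is its *age*, the number of plays it has received.

Let $N_\pi(t)$ be the number of jobs present at epoch $t$ under policy $\pi$. Then $\sum_t N_\pi(t)$ is the total holding cost, or flow time. A general policy may randomize, may idle, and may know all release times, laws and initial states in advance. It observes a transition only by making the corresponding play.

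An *index policy* gives each job a real number that is a deterministic function of that job's law and the states it has visited. It always plays a job of greatest index. Ties go always to the oldest job, or always to the newest.

THEOREM 1. *In the model above, let $N(t)$ be the number of jobs present under the index policy of Section 2. For every sequence of jobs and release times, every policy $\pi$ and every $t$,*

$$EN(t)\le 2500\,EN_\pi(t). \tag{1}$$

The policy $\pi$ may be chosen separately for each $t$. One index is therefore within the same factor of optimal for every horizon, every discounting of the holding costs, total flow time and long-run average expected cost. By conditioning, (1) also holds for any random sequence of release times and job types that is independent of the jobs' subsequent transitions. No effort has been made to optimize the constant.

Call an index policy *competitive* on a class of jobs if there is a $C$ such that $\sum_tEN(t)\le C\sum_tEN_\pi(t)$ for every finite instance drawn from the class and every $\pi$. A *two-point job* is one whose size takes at most two values and about which nothing is observed except completion.

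THEOREM 2. *Suppose an index policy is competitive on two-point jobs. Then:*

(i) *Its index is not a function of the conditional law of the remaining size alone.*

(ii) *Its index is not nonincreasing in the age of every job.*

(iii) *For every $B$ there is an instance in which, with positive probability, the policy plays a job known to need exactly $Z$ more plays while a job of total size at most $Z/B$ is waiting.*

Part (i) rules out the Gittins index, and part (ii) rules out the prevailing charge. Part (iii) says that a competitive index must behave as though it honoured sunk costs.

The index is defined in Section 2, and Theorem 1 is proved in Sections 3 and 4. Section 5 discusses earlier work. Theorem 2 is proved in Section 6.

**2. An index with memory.** Consider one unfinished job, and let $R$ be its remaining size. Let $m$ and $q$ be the least integers such that, given its present state, $P(R\le m)\ge 1/2$ and $P(R\le q)\ge 3/4$. Thus $1\le m\le q$ and

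$$P(R\ge m)>1/2,\qquad P(R\ge q)>1/4. \tag{2}$$

For every integer $k$, put $v_k=5^{k-8}$.

The job carries three integers: a *class* $\kappa$, a *rank* $\rho\le\kappa$ and a *counter* $c$. Its *horizon* is

$$h=5^\kappa\ \text{ if }\rho=\kappa,\qquad h=2v_\rho\ \text{ if }\rho<\kappa.$$

Its life is divided into *phases*, the first of which opens on release. When a phase opens, we let $\kappa$ be the least integer $k\ge0$ with $m\le5^k$, and set $\rho=\kappa$ and $c=0$. After each play that does not finish the job, we recompute $m$ and $q$ and apply the first applicable rule below.

(a) If $q\le v_{\rho-1}$, lower $\rho$ to the least $k$ with $q\le v_k$, and set $c=0$.

(b) If $m\le h$, set $c=0$.

(c) Otherwise increase $c$ by 1. If now $c=2h$ and $\rho<\kappa$, increase $\rho$ by 1, leaving $c$ as it is. If instead $c=2h$ and $\rho=\kappa$, open a new phase.

DEFINITION. The index of a job is $5^{-\rho}$. The policy plays the oldest of the jobs of least rank.

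The class and rank of a play mean those of the job just before it. Imagine that a play of class $\kappa$ incurs a *charge* $5^{-\kappa}$. Each new phase has a higher class than the last. So the charges of a job, like Weber's prevailing charges, form a nonincreasing sequence that does not depend on the policy. The index exceeds the charge when the job has recently looked close to completion. If the job then disappoints, its index falls back one step at a time.

A job is said to be *$k$-sprinting* if $\rho\le k<\kappa$. This is possible only when $k\ge8$, so that $v_k$ is an integer.

LEMMA 1. *At every age of an unfinished job:*

(i) *$c<2h$ and $q>v_{\rho-1}$. If $c=0$, then $m\le h$. The last $c$ plays were made in the present phase, at ranks no greater than $\rho$.*

(ii) *The conditional expectation of the total charge for its remaining plays is at most 6.*

(iii) *If it is $k$-sprinting, the conditional expectation of the number of plays until it finishes or ceases to be $k$-sprinting is at most $12v_k$.*

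PROOF. The statements in (i) hold when a phase opens, and each rule preserves them. For rule (c), note that raising the rank from $k$ to $k+1$ increases $h$, and that it happens only when $m>2v_k$.

For (ii), within $2\cdot5^\kappa$ plays the job finishes or reaches an age with $c=0$. The charge for these plays is at most 2. If its class is then $\kappa'$, the next $5^{\kappa'}$ plays have charge at most 1 and finish it with probability at least $1/2$. The expected number of such cycles is at most 2.

For (iii), within $4v_k$ plays the sprint ends or the job reaches an age with $m\le2v_k$. A further $2v_k$ plays finish it with probability at least $1/2$. Again the expected number of cycles is at most 2. □

An unfinished job is *started* if it has been played in its present phase. It is *spent* if it is started and its last play raised its rank.

REMARK 1. A spent job of rank $k+1$ has $m>2v_k$ and $c=4v_k$. Its last $4v_k$ plays were made while it was $k$-sprinting. The first of them was made from a state with $m\le2v_k$, and the last was made at rank $k$.

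**3. Near-optimality of the index policy.** Fix $t$ and $\pi$, and write $N=N(t)$ and $N_\pi=N_\pi(t)$. Jobs released at $t$ contribute equally to both, and later jobs are irrelevant. So assume that every job is released before $t$.

We think of the complete path of each job as drawn in advance, and use the strong Markov property in the following form. Suppose transitions are uncovered one at a time, each job's in their natural order, and that the next job and the moment to stop are chosen from what has been seen. Then the unseen parts of the paths are conditionally independent, and each follows its own Markov law from its last uncovered state.

An epoch is a *$k$-slot* if the index policy either idles or makes a play of class greater than $k$. The slot is *borrowed* if the job played is $k$-sprinting, and is otherwise *ordinary*. At an ordinary $k$-slot, every job present has rank, and therefore class, greater than $k$.

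LEMMA 2. *Under the index policy the following hold at all times.*

(i) *If $z$ is started and $y$ is an older job that is present, then $\rho(y)>\kappa(z)$.*

(ii) *At most one job is $k$-sprinting, and it takes every $k$-slot while it remains so. Consecutive borrowed $k$-slots belong to a single sprint of a single job.*

(iii) *If $y$ is started and has rank $k+1$, the most recent $k$-slot was the last play of $y$.*

PROOF. The first play of the present phase of $z$ was made at rank $\kappa(z)$. Since ties go to the older job, $y$ then had a greater rank. The rank of $z$ has not exceeded $\kappa(z)$ since, so $y$ has not been played. This proves (i).

A sprinting job is started, so (i) excludes two $k$-sprinting jobs. While there is one, every play has rank at most $k$, and so every $k$-slot is its own. A job can begin to $k$-sprint only as the result of its own play in a $k$-slot. This proves (ii).

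In (iii), the last play of $y$ is a $k$-slot. By (ii), no job is $k$-sprinting just after it. So the next $k$-slot is ordinary. By (i) and the rule for ties, $y$ has precedence over every other job of rank greater than $k$. That slot would therefore go to $y$, and so it has not yet occurred. □

Let $\ell_j(k)$ be the number of plays of class at most $k$ on the path of job $j$. These are its first plays. Put

$$A_k(u)=\sum_{j:\,r_j<u}\ell_j(k),\qquad I_k=\max_{0\le u\le t}\{u-A_k(u)\}.$$

Let $s_k(u)$ be the number of $k$-slots before $u$. Then

$$s_k(u)\ge u-A_k(u), \tag{3}$$

and so $\Delta_k=s_k(t)-I_k$ is nonnegative. Equality holds in (3) if epoch $u-1$ is an ordinary $k$-slot. Number the $k$-slots $1,2,\ldots$ in order of time. We then have the following.

REMARK 2. The $k$-slots numbered up to $I_k$ occur before $t$. Any other $k$-slot that occurs before $t$ is borrowed.

Let $W_k^\pi$ be the number of plays of class at most $k$ that $\pi$ has still to make at $t$, and let $W_k$ be the same quantity for the index policy. Under any policy, at least $I_k$ epochs before $t$ are not used for such plays. Hence $W_k^\pi\ge A_k(t)-t+I_k\ge0$, whereas $W_k=A_k(t)-t+s_k(t)$. It follows that

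$$\Delta_k\le W_k\le W_k^\pi+\Delta_k. \tag{4}$$

The sum $\sum_k5^{-k}W_k^\pi$ is $5/4$ times the total unpaid charge. By Lemma 1(ii), for any policy, including the index policy,

$$E\sum_k5^{-k}W_k^\pi\le 7.5\,EN_\pi. \tag{5}$$

If $N>0$, the jobs released since the index policy last idled need more plays than any policy can have given them. Thus

$$P(N>0)\le EN_\pi. \tag{6}$$

Let $\mathcal H^k_i$ be generated by the first $\ell_j(k)$ transitions of every job $j$, together with the transitions made in the first $i$ of the $k$-slots. Each $\ell_j(k)$ is a stopping time for its job, so the strong Markov property applies. The number $I_k$ is $\mathcal H^k_0$-measurable. The epoch of slot $i$, the job played in it and the state of that job are $\mathcal H^k_{i-1}$-measurable.

Call a phase *untouched* if it lies on the path of some job but has received no play from the index policy before $t$. It need not yet have opened. Let $U$ be the number of untouched phases.

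LEMMA 3. $EU\le150\,EN_\pi+EN/21$.

PROOF. We have

$$\tfrac12\Delta_k(\Delta_k+1)=\sum_i\mathbf 1\{I_k<i\le s_k(t)\}\,\big(s_k(t)-i+1\big).$$

The event in the $i$th term belongs to $\mathcal H^k_{i-1}$. On that event, slots $i,\ldots,s_k(t)$ belong to one sprint, by Remark 2 and Lemma 2(ii). Lemma 1(iii) and (4) therefore give

$$E\Delta_k^2\le24v_k\,E\Delta_k\le24v_k\,EW_k. \tag{7}$$

A phase of class $k$ opens with $m>5^{k-1}$ and lasts at least $2\cdot5^k$ plays unless the job finishes. Whether it is untouched is determined by the history to $t$ and the job's path up to its opening. Let $G_k$ count the untouched phases of class $k$ that contain more than $5^{k-1}$ plays. By (2), $EU\le2\sum_kEG_k$.

Put $w=W_k^\pi/5^{k-1}$ and $z=\Delta_k/5^{k-1}$. By (4), $G_k\le w+z$. Since $G_k$ is an integer, this implies $G_k\le2w$ when $z\le1/2$. When $z>1/2$ we have $z\le2z^2$. So $G_k\le2w+2z^2$ in both cases. Using (7) and (5),

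$$EU\le20(7.5)\,EN_\pi+96\cdot5^{-6}(7.5)\,EN.$$

The last coefficient is less than $1/21$. □

Say that level $k$ is *free* if the last $k$-slot before $t$ is ordinary, or if there is no such slot. A job that is started at $t$ and has rank $\rho$ is *clear* if level $\rho-1$ or level $\rho-2$ is free. By Lemma 2(iii), a started job that is not spent is clear. Let $F$ be the number of clear jobs.

LEMMA 4. $EF\le120\,EN_\pi$.

PROOF. List the clear jobs from oldest to youngest. By Lemma 2(i), the class of each is less than the rank of the one before. Divide the list into consecutive groups of 11, discarding at most 10 jobs at the end, and let $g$ be the number of groups. Let $z_i$ be the first job in group $i$. Let $k_i$ be a free level that is one or two less than the rank of the tenth job in that group. Then the $k_i$ are strictly decreasing and

$$\kappa(z_{i+1})\le k_i\le\rho(z_i)-10, \tag{8}$$

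where the first inequality applies for $i<g$.

Let $J_i$ be the set of jobs released after the last $k_i$-slot before $t$, and let $J_0$ be the set released after the last idle epoch before $t$. If there is no such epoch, take all the jobs. Then $J_0\supseteq J_1\supseteq\cdots$. For $i\ge1$, every job present at the last $k_i$-slot has class greater than $k_i$. So the index policy gives every later epoch before $t$ to $J_i$, and all these plays have class at most $k_i$. It likewise gives $J_0$ every epoch of the present busy period. Thus each $J_i$ has received at least as many plays from the index policy as from $\pi$.

By (8), $z_i\in J_{i-1}$. Since $z_i$ has had a play of class greater than $k_i$, it is not in $J_i$. Let $R_i$ be its remaining size at $t$ under the index policy.

Suppose $\pi$ has finished every job of $J_{i-1}\setminus J_i$. It has then given these jobs at least $R_i$ more plays than the index policy has. So it has given $J_i$ at least $R_i$ fewer, and $W^\pi_{k_i}\ge R_i$. The supposition fails for at most $N_\pi$ values of $i$. Hence

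$$\#\{i:R_i\ge5^{k_i+1}\}\le N_\pi+\tfrac15\sum_k5^{-k}W_k^\pi.$$

By Lemma 1(i) and (8), $z_i$ has $q>5^{\rho(z_i)-9}\ge5^{k_i+1}$. The choice of $z_i$ and $k_i$ depends only on the history of the index policy to $t$. So by (2) the left side has expectation at least $Eg/4$, and (5) gives $Eg\le10\,EN_\pi$. Finally, $F\le11g+10\cdot\mathbf 1\{N>0\}$, and we apply (6). □

It remains to count the spent jobs. The *predecessor* of a started job is the youngest started job that is older than it. Let $X_k$ be the event that at $t$:

1. there is a spent job $y$ of rank $k+1$;
2. its predecessor $y_0$ exists and is spent, with rank $k_0+1$, say;
3. no untouched phase has its class in $[k,k_0]$;
4. level $k-1$ is not free.

LEMMA 5. $\sum_kP(X_k)\le12\,EF$.

This lemma is where the slow response to bad news is used. It is proved in Section 4.

PROOF OF THEOREM 1. At most $U$ of the jobs present are not started, and $F$ are clear. Any other job is spent, has rank $k+1$ for some $k$, and satisfies condition 4. The started jobs have distinct ranks, which decrease from oldest to youngest.

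At most one of these other jobs has no predecessor. At most $F$ have a predecessor that is not spent, since such a predecessor is clear. At most $2U$ of the rest violate condition 3, since an integer lies in at most two of the intervals $[k,k_0]$. Each remaining job gives rise to a different event $X_k$. By (6) and Lemmas 3–5,

$$EN\le3EU+14EF+P(N>0)\le2131\,EN_\pi+EN/7.$$

Since $EN$ is finite, (1) follows. □

**4. Spent jobs.** We do not try to show that $\pi$ has many jobs on those realisations for which many $X_k$ occur. Instead we compare each such realisation with others, of comparable probability, in which two jobs finish when they were expected to. The time saved passes to $y_0$ and makes it clear. The amount saved identifies $k$, so no clear job is counted twice.

The *$k$-state* of job $j$ is its state, including class, rank and counter, at the age

$$\ell_j(k)+(\text{number of $k$-slots it has so far received}).$$

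This is where the job will stand once its plays of class at most $k$ are done. The *$k$-list* consists of the jobs that are unfinished in their $k$-states, ordered by the rank of those states and then by label. The $k$-list before slot $i$ is $\mathcal H^k_{i-1}$-measurable.

A job that is started in its $k$-state is present and is actually in that state. If it heads the list, it takes the next $k$-slot. This is because any job played in a $k$-slot is in its $k$-state.

Fix $k$, and write $v=v_k$ and $v'=v_{k-1}=v/5$. We may assume $k\ge9$, since otherwise level $k-1$ is free and $X_k$ is empty. Define three events.

- $T'_k$: for some $i$ with $I_{k-1}-4v'<i\le I_{k-1}+1$, the $(k-1)$-list before $(k-1)$-slot $i$ begins with three jobs $b,y,y_0$. Here $b$ has class $k$, is $(k-1)$-sprinting and has $m\le2v'$; $y$ is spent with rank $k+1$; and $y_0$ is spent.
- $T_k$: for some $i$ with $I_k-5v<i\le I_k-3v$, the $k$-list before $k$-slot $i$ begins with two jobs $y,y_0$. Here $y$ is $k$-sprinting and has $m\le2v$, and $y_0$ is spent.
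- $Y_k$: at $t$, some clear job has received more than $v$ and fewer than $5v$ plays since its rank last changed.

PROOF OF LEMMA 5. We show that $X_k\subseteq T'_k$, that $P(T'_k)\le2P(T_k)$ and that $P(T_k)\le6P(Y_k)$. This suffices, because the intervals $(v_k,5v_k)$ are disjoint and so $\sum_k\mathbf 1\{Y_k\}\le F$.

*Step 1.* Suppose $X_k$ occurs. The last $(k-1)$-slot before $t$ is borrowed, by job $b$, say. By Remark 2 and Lemma 2(ii), the same sprint includes the slot numbered

$$i_1=\min\{I_{k-1}+1,\ s_{k-1}(t)\}\ge I_{k-1}.$$

Just before that slot, the counter of $b$ is some $c<4v'$. Put $i=i_1-c$, which lies in the range required for $T'_k$. By Lemma 1(i) and Lemma 2(ii), slots $i,\ldots,s_{k-1}(t)$ are all borrowed by $b$, and the first is played from a state with $m\le2v'$.

The last play of $y$ had rank $k$. It was therefore an ordinary $(k-1)$-slot, and it preceded slot $i$. By Lemma 2(iii), no $k$-slot lies between it and $t$. Hence $b\ne y$, and $b$ has class exactly $k$ in slot $i$.

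Every job other than $b$ has the same $(k-1)$-state before slot $i$ as at $t$. If it is unfinished in that state, it is either started or at the opening of an untouched phase of class at least $k$. There are three cases for a job on the list other than $b$, $y$ and $y_0$.

- If it is older than $y_0$, its rank exceeds $k_0+1$, by Lemma 2(i).
- If it is younger than $y_0$ and at the opening of a phase, its rank is at least $k_0+1$, by condition 3.
- If it is younger than $y_0$ and started, it is younger than $y$, and so has class $k$. Before slot $i$, it and $b$ would be two started jobs of the same class. Lemma 2(i) forbids this.

So the list begins $b,y,y_0$, and $T'_k$ occurs.

*Step 2.* On $T'_k$, take the first $i$ that qualifies, and condition on $\mathcal H^{k-1}_{i-1}$. With probability at least $1/2$, job $b$ finishes within $2v'$ plays. We show that $T_k$ then occurs.

The counter of $b$ stays below $6v'$ during these plays, so its phase does not end and it remains at the head of the list. It therefore finishes in a $(k-1)$-slot numbered $f$, where

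$$I_{k-1}-4v'<f\le I_{k-1}+2v'.$$

Every other job on the list has class greater than $k$. So when $b$ finishes, all plays of class $k$, on all paths, have been made. Their number is $V=A_k(t)-A_{k-1}(t)$. If $e$ is the number of $k$-slots up to this moment, then $f=e+V$.

We now locate $I_k$. Since $A_k(u)\le A_{k-1}(u)+V$, we have

$$I_k\ge I_{k-1}-V\ge e-2v'.$$

If $u$ is no later than the epoch of slot $f$, then $u-A_k(u)\le e$ by (3). If $u\le t$ is later than that epoch, every job with plays of class $k$ was released before $u$. In that case $u-A_k(u)\le I_{k-1}-V<e+4v'$. Thus

$$e-2v/5\le I_k<e+4v/5. \tag{9}$$

By Lemma 2(iii), $k$-slot $e$ is the last play of $y$. By Remark 1 and Lemma 2(ii), $y$ took all the $k$-slots from $i^*=e-4v+1$ to $e$. Before slot $i^*$ it was $k$-sprinting with $m\le2v$. Since $v\ge5$, (9) gives $I_k-5v<i^*\le I_k-3v$.

The $k$-states of the other jobs do not change between $k$-slot $i^*$ and the completion of $b$. At that completion they coincide with the $(k-1)$-states, because no play of class $k$ remains. So the $k$-list before slot $i^*$ begins $y,y_0$, and $T_k$ occurs.

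*Step 3.* On $T_k$, take the first $i$ that qualifies, and condition on $\mathcal H^k_{i-1}$. Both $y$ and $y_0$ are started and have class greater than $k$, and $y$ has rank at most $k$. By Lemma 2(i), $y_0$ is the older, and its rank $k_0+1$ exceeds $\kappa(y)$. In particular, $v_{k_0}\ge5v$.

With probability at least $1/2$, job $y$ finishes within $2v$ plays. Its counter stays below $6v$, so its phase does not end and it remains at the head of the list. It finishes in a $k$-slot numbered $I_k-\sigma$, where

$$v<\sigma<5v\le v_{k_0}.$$

Condition also on these plays. Job $y_0$ now heads the list. By Remark 1, it has $m>2v_{k_0}$ and $c=4v_{k_0}$. In $\sigma$ more plays its counter cannot reach twice its horizon, so its rank cannot rise and its phase cannot end except by completion. Its rank can fall only on reaching a state with $q\le v_{k_0}$.

Let $p$ be the probability that within $\sigma$ plays $y_0$ either finishes or reaches such a state. Its remaining size $R$ satisfies

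$$\tfrac34p\le P(R\le\sigma+v_{k_0})\le P(R\le2v_{k_0})<\tfrac12.$$

So with probability at least $1/3$, job $y_0$ takes the next $\sigma$ of the $k$-slots and still has rank $k_0+1$ after them. In that case $k$-slot $I_k+1$ is ordinary. By Remark 2, slot $I_k$ is then the last $k$-slot before $t$.

At $t$, therefore, $y_0$ is started and not spent, so it is clear. It has received exactly $\sigma$ plays since its rank last changed. Thus $Y_k$ occurs with conditional probability at least $1/6$. □

**5. Connection to other results.** When sizes are known, playing the job of least remaining size minimizes $N(t)$ for all $t$ and all arrivals [Schrage (1968)]. When they are random and arrivals are Poisson, the Gittins policy minimizes the mean number in the system [see Gittins (1989)]. Theorem 1 allows arbitrary arrivals and random sizes together and keeps the index form, at the price of a constant factor.

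For renewal arrivals whose expected residual interarrival time is bounded, Hong and Scully (2024) bound the additive loss of the Gittins policy in steady state. Their bound depends on the arrival law. Theorem 2 shows that the Gittins policy has no multiplicative guarantee that is uniform over arrival sequences. Megow and Vredeveld (2014) obtain a factor of 2 for weighted completion times with arbitrary releases. That objective includes the sum of the release times, so their result does not bound holding cost.

Without using any distributions, randomized multilevel feedback achieves a ratio of order $\log n$ for the flow time of $n$ jobs [Kalyanasundaram and Pruhs (2003), Becchetti and Leonardi (2004)]. The comparison there is with a scheduler who knows the sizes, against whom that order cannot be improved [Motwani, Phillips and Torng (1994)].

Constant ratios are known when sizes are chosen adversarially but the scheduler has guaranteed information about them. See Becchetti, Leonardi, Marchetti-Spaccamela and Pruhs (2004), Azar, Leonardi and Touitou (2021, 2022) and Gupta, Kaplan, Lindermayr, Schlöter and Yingchareonthawornchai (2025). Lindermayr, Schäfer, Schlöter and Stougie (2026) treat jobs that are revealed one operation at a time, with a ratio that depends on the number of operations. Their algorithm and those of Azar, Leonardi and Touitou decide whether to preempt by counting other jobs, so they are not index policies.

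Several parts of our proof have precedents.

- The comparison of policies through nonincreasing, policy-independent charges is Weber's.
- The sum in (5) is a discrete relative of an identity of Scully, Grosof and Harchol-Balter (2020).
- Phases resemble the chunks of Lindermayr, Schäfer, Schlöter and Stougie.
- A sprinting job is a recycled job in the sense of Scully, Harchol-Balter and Scheller-Wolf (2018), whose analysis also uses the fact that there is only one at a time.
- Lemma 4 adapts an argument of Azar, Leonardi and Touitou (2022), which locates a job of the optimal schedule near a class at which the algorithm is not behind.

The new ingredients are the gradual rise of rank in rule (c), the comparison of realisations in Section 4, and the converse that follows.

**6. The need for memory.** Consider any index policy that is competitive on two-point jobs, with constant $C$. In this section *rank* means the negative of its index, and $N(t)$ refers to this policy.

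For an instance whose jobs are all released before $t$, and any $\pi$,

$$EN(t)\le C\{EN_\pi(t)+1\}. \tag{10}$$

To see this, release a job of size 1 at each of the epochs $t,\ldots,t+T-1$. At most one job can leave per epoch, so the index policy holds at least $N(t)$ jobs throughout. Another policy follows $\pi$ until $t$, serves each new job at once and then clears the system. Its expected cost is $T\{EN_\pi(t)+1\}$ plus a term that is bounded in $T$. Let $T\to\infty$.

Fix an integer $K>3C$. Let $[x,Z]$ denote the two-point job whose size is $x+Z$ with probability $1/K$ and is otherwise $x$. Here $x\ge1$ and $Z\ge0$. Let $\mu(L)$ be the greatest rank taken, at any age, by any of the finitely many jobs $[x,Z]$ with $x+Z\le L$.

LEMMA 6. *If $x>K^2L$, then $[x,Z]$ has rank greater than $\mu(L)$ at some age less than $K^2L$.*

PROOF. Suppose not. Choose a job and an age that attain $\mu(L)$. Release $K^2$ copies of this job at epoch 0 together with $[x,Z]$, labelled so that ties favour $[x,Z]$. No copy is played at the chosen age before $t=K^2L$. Each copy needs such a play with probability at least $1/K$, so $EN(t)\ge K$. A policy that serves only the copies has $N_\pi(t)=1$. This contradicts (10). □

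LEMMA 7. *Every infinite set of positive integers contains $L<Z<x$ such that $[x,Z]$ has rank at most $\mu(L)$ at age $x$.*

PROOF. Thin the set so that the ratio of consecutive elements is at least $2K^2$. Colour a quadruple $d<L<Z<x$ red if $[x,Z]$ has rank at most $\mu(L)$ at all the ages $x-d,\ldots,x-1$, and colour it blue otherwise. By Ramsey's theorem, there is an infinite subset all of whose quadruples have the same colour.

*Suppose the colour is blue.* Choose from the subset

$$x_1>Z_1>L_1>x_2>Z_2>L_2>\cdots>x_K>Z_K>d.$$

Release job $i=[x_i,Z_i]$ at $t_i$, where $t_1=0$ and $t_{i+1}=t_i+x_i-d$. Put $t=t_{K+1}$.

Throughout $[t_j,t_{j+1})$, job $j$ is present and has rank at most $\mu(L_i)$ for every $i<j$. For $i<K$, job $i$ has age at most $x_i-d$ at $t_{i+1}$, and so still needs a play of rank greater than $\mu(L_i)$. It does not receive that play before $t$. Job $K$ has not had time to finish. Thus $N(t)=K$.

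Another policy gives $x_i$ plays to each job $i<K$ in turn. It does so by epoch $t_K+(K-1)d\le t$, and so has $EN_\pi(t)<2$. This contradicts (10).

*The colour is therefore red.* Suppose that the conclusion of the lemma fails. For a large $n$, choose elements of the subset satisfying

$$x_i>L_i>e_i>Z_i>L'_i>x_{i+1},\qquad 1\le i\le n.$$

Put $d_i=1+Z_i+\cdots+Z_n$ and $d_{n+1}=1$. Then $d_i\le e_i$ for $i\le n$. Release job $i=[x_i,Z_i]$ at $t_i$, for $1\le i\le n$, where now $t_1=0$ and $t_{i+1}=t_i+x_i+Z_i$. At epoch 0 also release a job 0 of known size $x_0=d_1$.

We claim that at $t_i$, job $i-1$ has age $x_{i-1}-d_i$, and each earlier job $j$ has received exactly $x_j$ plays. This is true for $i=1$. Suppose it is true for $i$. We use three facts.

- Job $i-1$ has rank at most $\mu(L_i)$ for its next $d_i$ plays. For $i>1$ this is because the colour is red. For $i=1$ it is because $d_1\le L_1$.
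- By Lemma 6, job $i$ cannot reach age $K^2L_i$ until those plays have been made.
- By supposition, a job $j\ge1$ that is unfinished at age $x_j$ has rank greater than $\mu(L'_j)$. It is therefore not played while a later job is present.

Job $i$ cannot finish in fewer than $d_i+x_i$ epochs, so it is present throughout $[t_i,t_{i+1})$. This interval has length at least $d_i+K^2L_i$. Hence job $i-1$ receives exactly $d_i$ plays in it, and job $i$ receives the other $x_i+Z_i-d_i=x_i-d_{i+1}$. This proves the claim.

At $t=t_{n+1}$, each of jobs $1,\ldots,n-1$ is present with probability $1/K$. A policy that ignores job 0 finishes each other job within its own interval, and has $N_\pi(t)=1$. For $n-1>2CK$ this contradicts (10). □

PROOF OF THEOREM 2. Suppose the index depends only on the law of the remaining size. Apply Lemma 6 to long jobs $[x,0]$. For every $L$, there are then arbitrarily large $Z$ such that a job known to need exactly $Z$ more plays has rank greater than $\mu(L)$. So we can construct an infinite set in which every pair $L<Z$ has this property. At age $x$, the job $[x,Z]$ is known to need exactly $Z$ more plays. This contradicts Lemma 7 and proves (i).

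Now take an infinite set in which consecutive elements have ratio greater than $B(K^2+1)$, where $B\ge1$. Let $L<Z<x$ be given by Lemma 7. The rank of $[x,Z]$ is at most $\mu(L)$ at age $x$, and by Lemma 6 it exceeded $\mu(L)$ at an earlier age. This proves (ii).

Finally, release $[x,Z]$ at epoch 0, and release a job of known size $K^2L+1\le Z/B$ at epoch $x$. With probability $1/K$ the first job is still present then, and it is known to need $Z$ more plays. By Lemma 6, the second job must pass through a rank greater than $\mu(L)$. The first job is therefore played before the second finishes. This proves (iii). □

The red case shows what rule (c) is for. If a disappointing job is dropped at once, the next job is delayed by the same amount whether or not the disappointment occurs. One sequence of arrivals can then exploit both outcomes indefinitely. Persisting with the job makes the two delays different, and Section 4 turns that difference into a bound.

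**7. Conclusion.** For equal holding costs on one machine, jobs can be ranked one at a time, whatever the arrival sequence, with the loss of only a constant factor. The index needs two quantiles of the remaining size and three integers of memory, and it cannot do without memory altogether.

The restrictions to equal costs and one machine cannot be dropped. Even when sizes are known, no policy that is ignorant of future arrivals has a constant ratio for general holding costs [Bansal and Chan (2009), Lindermayr (2026)] or for parallel machines [Leonardi and Ra\-z (2007)]. We have not determined the best constant in Theorem 1, and Theorem 2 does not address randomized indices.
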